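\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\operatorname*{\mathbb E}}
\newcommand{\Clip}{\operatorname{Clip}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\X}{\mathcal X}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\title{Minimax Regret in Repeated First-Price Auctions\\ with Budgets and Arbitrary State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
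A bidder in first-price auctions carries a state from round to round, such as a remaining budget, a frequency cap or the fatigue of an audience. Dynamic programming handles all of these, but it needs the distribution of competing bids, which often has to be learned from winning bids alone. We determine the cost of this learning for arbitrary known state dynamics and unknown distributions, provided that one auction has a bounded effect on the optimal value. Against the optimal non-anticipating strategy, the minimax regret over $T$ rounds is
\[ \tilde\Theta\bigl(\sqrt T+\min\{(TH)^{1/3},\,S^{1/4}\sqrt T\}\bigr), \]
where $H$ is the planning horizon and $S$ is the span of the optimal value function. If all bids are revealed, it is $\tilde\Theta(\sqrt T+\min\{H^{2/3},S\})$. Neither rate depends on the number of states or bids. Censoring, which costs only logarithmic factors without a state, thus remains that cheap for $H\le\sqrt T$ and can cost a power of $T$ for longer horizons. In the discounted budget model of Ai et al., our upper bound improves $\tilde O(T^{7/12})$ to $\tilde O(\sqrt T)$.
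\end{abstract}

\section{Introduction}

Display advertising is now sold largely through first-price auctions, with bids placed by software. This software rarely faces the same decision twice. A win uses up part of a budget, counts against a frequency cap, and lowers the worth of the next impression to the same audience. A standard way to account for such effects is to record them in a \emph{state} and solve a Bellman equation \citep{amin,cai}. The buyer knows how her own state moves. She does not know the distribution of the highest competing bid, and a platform that announces only the winning bid hides that number whenever she wins.

\citet{ai} studied this approach in first-price auctions. Their state is the remaining budget, and utility is discounted by a factor $\lambda$. They report regret $\tilde O(\sqrt T/(1-\lambda)^2)$ when all bids are revealed and $\tilde O(T^{7/12}/(1-\lambda)^2)$ when the feedback is censored, and they ask for lower bounds. Without a state, both kinds of feedback give regret $\tilde\Theta(\sqrt T)$ \citep{han}. The same is true for one stationary budget under a density assumption \citep{wang}, by a duality argument that is specific to that kind of state. The general question behind the dynamic programming approach has remained open:
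\begin{center}
\itshape How much does a buyer with an arbitrary state lose\\ by learning the competition from winning bids alone?
\end{center}
We answer it up to logarithmic factors.

\paragraph{Challenges and contributions}
There are two obstacles. The first is statistical. The buyer's bids decide what she sees, and they depend on what she has seen. Classical confidence bands for censored data do not allow this dependence. The state can also drive her bids in an arbitrary pattern, so we cannot rely on the monotonicity of optimal bids that is used in the stateless problem.

The second obstacle turns out to be real. A buyer with a state must act now on the probability of winning \emph{later}, at prices that she may never have tried.

\begin{example}[informal]\label{ex:intro}
A campaign lasts $K=T/H$ days of $H$ rounds each. Wins in the morning tire the audience and lower the worth of wins in the afternoon. The right morning bid therefore depends on the probability of winning in the afternoon, when bids are capped. Suppose that the cap falls from day to day, each time crossing a slice of prices of probability about $1/K$. Bids placed at earlier caps reveal nothing about the next slice. The buyer can pay about $n$ to see $n$ uncensored prices, after which she knows each slice up to an error $\varepsilon\approx(nK)^{-1/2}$. This error costs her $\varepsilon H$ per day. The total $n+\varepsilon T$ is at least of order $(TH)^{1/3}$, which exceeds $\sqrt T$ when $H>\sqrt T$.
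\end{example}

We make this example rigorous and show that nothing worse can happen. The model allows any known rewards and transitions. We normalize it so that the outcome of one auction changes the optimal value by at most one (Assumption~\ref{as:stakes}), which holds for budgets of any size.
\begin{itemize}
\item We give one dynamic programming algorithm that attains the rates in Table~\ref{tab:rates}, up to a factor $\ln^{3/2}T$, for all such problems (Theorems~\ref{thm:full} and~\ref{thm:cens}). Its regret does not depend on the number of states, actions or prices.
\item We prove matching lower bounds for every $T$, discount factor and span (Theorem~\ref{thm:lower}). With span $S=\sqrt T$ and no discounting, the regret is $T^{1/2}$ under full feedback and $T^{5/8}$ under censored feedback. To our knowledge, this is the first polynomial separation between the two feedback models for a buyer who knows her values and faces i.i.d.\ competition.
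\item For the model of \citet{ai} we obtain $\tilde O(\sqrt T+(T/(1-\lambda))^{1/3})$. We also treat daily budgets, fatigue, and an undiscounted global budget on top of a state (Section~\ref{sec:budgets}).
\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\toprule
Class of problems & Full feedback & Censored feedback\\
\midrule
Planning horizon $H\le T$ & $\sqrt T+H^{2/3}$ & $\sqrt T+(TH)^{1/3}$\\
Undiscounted, span $1\le S\le T^{2/3}$ & $\sqrt T+S$ & $S^{1/4}\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Minimax regret, up to logarithmic factors.}
\label{tab:rates}
\end{table}

\subsection{Related Work}

\paragraph{First-price auctions without a state}
\citet{han} obtain regret $O(\sqrt T\log^3T)$ under censored feedback for arbitrary value sequences. Our estimator builds on theirs. The ideas of estimating a tail probability as a sum of interval probabilities, each from the rounds that reveal it, and of charging the variance to a harmonic sum are due to them. They remove the dependence between rounds with a multi-level master algorithm. We construct a band that is valid under any adaptive bidding, and we bound its cost when it is updated only rarely. Adaptive censoring is also treated by \citet{ganchev} for dark pools and by \citet{zhang} for pricing.

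\paragraph{Budgets and other states}
Pacing by a dual variable is the main tool for stationary budgets \citep{bg,blm}. \citet{wang} carry it to first-price auctions, and \citet{fu} add contexts. Particular states other than a budget have been studied in second-price auctions, including the spacing of wins \citep{fikioris} and values that depend on past wins \citep{heymann}. \citet{gamrani} take a continuous-time control approach to censored prices.

\paragraph{Reinforcement learning with exogenous inputs}
Tabular regret bounds grow polynomially with the numbers of states and actions \citep{jaksch}. Bounds that use feedback graphs \citep{dann} or exogenous inputs \citep{wan} can remove the number of states, but in our setting they still grow polynomially with the number of prices. \citet{gong} remove both dependences for episodic inventory models with one-sided feedback, using the structure of base-stock policies. We borrow two devices from this literature. One is to truncate an optimistic value function using a known bound on the true one \citep{bartlett,fruit}. The other is to replan at random times matched to the discount factor \citep{xu}.

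\section{Preliminaries}

\paragraph{Auction mechanism}
There are $T\ge2$ rounds, and $T$ is known. Values and bids lie in a finite set $\X\subset[0,1]$ that contains $0$ and $1$. In round $t$ the buyer is in a state $s_t\in\mathcal S_t$ and observes a value $v_t\sim G$. She chooses an action $a_t\in\mathcal A_t(s_t)$, which specifies a bid $b_t=b(a_t)$. The highest competing bid is $m_t\sim F$. All the $v_t$ and $m_t$ are independent. The distributions are unknown and arbitrary, and $F,G$ also denote their distribution functions. The winning bid is
\[ o_t=\max\{b_t,m_t\}, \]
and the buyer wins exactly when $o_t=b_t$. Under \emph{censored feedback} she observes $o_t$. Under \emph{full feedback} she also observes $m_t$.

She then receives a reward $r_t(s_t,v_t,a_t,o_t)$ and moves to a state drawn from $P_t(\cdot\mid s_t,v_t,a_t,o_t)$. The functions $r_t$ and $P_t$ are known and may change with $t$. A state may record the entire history, and hard constraints are expressed through $\mathcal A_t(s)$. We take all sets to be finite to avoid questions of measurability. Their sizes enter none of our bounds.

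\paragraph{Buyer's target and regret}
The buyer has known discount factors $\lambda_t\in[0,1]$. Put $\Lambda_{t,u}=\prod_{t\le i<u}\lambda_i$. For a function $W$ on $\mathcal S_{t+1}$ write
\[ (\mathcal T_tW)(s,v,a,o)=r_t(s,v,a,o)+\lambda_t\sum_{s'}P_t(s'\mid s,v,a,o)W(s'). \]
The optimal non-anticipating strategy, which knows $F$ and $G$, is given by $V_{T+1}=0$ and
\begin{align*}
Q_t(s,v,a)&=\E_{m\sim F}(\mathcal T_tV_{t+1})\bigl(s,v,a,\max\{b(a),m\}\bigr),\\
U_t(s,v)&=\max_aQ_t(s,v,a),\qquad V_t(s)=\E_{v\sim G}U_t(s,v).
\end{align*}
The \emph{gap} in round $t$ is $g_t=U_t(s_t,v_t)-Q_t(s_t,v_t,a_t)\ge0$, and
\begin{equation}\label{eq:regret}
\Reg=\E\sum_{t=1}^Tg_t .
\end{equation}
Since $\E g_t=\E[V_t(s_t)-r_t-\lambda_tV_{t+1}(s_{t+1})]$, this definition covers the usual ones.
\begin{itemize}
\item If $\lambda_t\equiv1$, then $\Reg=V_1(s_1)-\E\sum_tr_t$. This is the loss against the optimal strategy in a single run with no resets.
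\item If $\lambda_t=0$ at the end of each day and $\lambda_t=1$ otherwise, it is the episodic regret.
\item If $\lambda_t\equiv\lambda<1$, it is at least $1-\lambda$ times the discounted regret of \citet{he}. It is also the quantity $R_1$ through which \citet[Appendix~A.3]{ai} derive all their bounds.\footnote{Their main text defines regret by comparing undiscounted rewards along two different budget trajectories. Our comparisons with their paper refer to $R_1$, for which they state the same rates.}
\end{itemize}

\paragraph{Stakes, horizon and span}
Let $\X_b=\X\cap[b,1]$. For a function $\psi$ on $\X_b$, let $\|\psi\|$ be its total variation, the sum of its absolute increments between consecutive points.

\begin{assumption}[unit stakes]\label{as:stakes}
For the true $F,G$ and all $t,s,v$:
\begin{enumerate}
\item[(a)] for some optimal action $a$, the function $o\mapsto(\mathcal T_tV_{t+1})(s,v,a,o)$ on $\X_{b(a)}$ has total variation at most $1$;
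\item[(b)] $\|U_t(s,\cdot)\|\le1$;
\item[(c)] a known action with bid $0$, called \emph{passing}, has gap at most $1$.
\end{enumerate}
\end{assumption}

When only winning or losing matters, (a) says that at an optimal bid the two outcomes differ in worth by at most one, future effects included. Nothing is assumed about other bids. If the three bounds hold with $D$ in place of $1$, divide the rewards by $D$. Lemma~\ref{lem:campaign} verifies the assumption for budgets, caps and fatigue.

The \emph{horizon} is $H=\max_t\sum_{u=t}^T\Lambda_{t,u}\in[1,T]$. It equals $T$ without discounting, and it is of order $\min\{T,1/(1-\lambda)\}$ for a constant factor $\lambda$. The \emph{span} is $\max_t\max_{s,s'\in\mathcal S_t}(V_t(s)-V_t(s'))$. The buyer knows an upper bound $S\in[1,\infty]$ on it. Throughout, $\iota=8\ln T$, and $O(\cdot)$ hides only absolute constants.

\section{Bidding Algorithm and Analysis}

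We describe the planner under full feedback first. We then supply it with an estimator for censored feedback, prove the lower bounds, and return to budgets. Proofs are in the appendix.

\subsection{Full Feedback}\label{sec:full}

An estimated value function may have large stakes even though the true one does not, and then a small error in $F$ is magnified. We prevent this by clipping. For a distribution $F'$ on $\X$ and a function $\phi$ on $\X_b$, define
\[ \Clip_{F',b}[\phi]=\max\Bigl\{\E_{m\sim F'}\psi(\max\{b,m\}):\ \psi\le\phi,\ \|\psi\|\le1\Bigr\}. \]
This is a linear program. If $\phi$ is monotone, as it is when only winning or losing matters, the maximizer is $\min\{\phi,1+\min\phi\}$.

\begin{lemma}\label{lem:clip}
Suppose that $\max_{x\in\X_b}|F'(x)-F(x)|\le\delta$. Then:
\begin{enumerate}
\item[(i)] $\Clip_{F',b}[\phi]\le\E_{m\sim F}\phi(\max\{b,m\})+\delta$;
\item[(ii)] if $\phi\ge\phi_0-c$ for a constant $c$ and $\|\phi_0\|\le1$, then $\Clip_{F',b}[\phi]\ge\E_{m\sim F}\phi_0(\max\{b,m\})-c-\delta$.
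\end{enumerate}
\end{lemma}

Algorithm~\ref{alg} passes for $2n$ rounds and then works in phases. At the start $\tau$ of a phase it computes estimates $\hat F,\hat G$ and widths $w(\cdot),w_G\in[0,1]$, and it plans optimistically for at most $L(\tau)$ rounds. It follows this plan without updating it. In both feedback models, $\hat G$ is the empirical distribution of the past values and $w_G=\min\{1,\sqrt{\iota/(\tau-1)}\}$. Under full feedback, $\hat F$ is the empirical distribution of the past competing bids and $w\equiv w_G$.

\begin{algorithm}[htbp]
\caption{Optimistic bidding with clipped stakes}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: an integer $n\ge1$ and planning lengths $L(\tau)\ge1$
\State Pass in rounds $1,\dots,\min\{2n,T\}$ and set $\tau\gets2n+1$
\While{$\tau\le T$}
  \State Compute $\hat F,w,\hat G,w_G$ from the rounds before $\tau$
  \State $e\gets\min\{\tau+L(\tau),T+1\}$ and $\bar V_e\gets0$
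  \For{$t=e-1,\dots,\tau$ and all $s,v,a$}
    \State $\bar Q_t(s,v,a)\gets\Clip_{\hat F,b(a)}\bigl[(\mathcal T_t\bar V_{t+1})(s,v,a,\cdot)\bigr]+w(b(a))$
    \State $\bar V_t(s)\gets\Clip_{\hat G,0}\bigl[\max_a\bar Q_t(s,\cdot,a)\bigr]+w_G$
  \EndFor
  \For{$t=\tau,\dots,e-1$}
    \State Observe $v_t$, play an action maximizing $\bar Q_t(s_t,v_t,\cdot)$, and observe the feedback
    \State With probability $1-\lambda_t$, by an independent coin, end the phase
  \EndFor
  \State Set $\tau$ to the first round not yet played
\EndWhile
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis of regret}
Call the estimates of a phase \emph{valid} if
\[ \max_{x\in\X_b}|\hat F(x)-F(x)|\le w(b)\ \text{ for all }b,\qquad\max_x|\hat G(x)-G(x)|\le w_G. \]
Let $\tau_t,w_t,w_{G,t}$ refer to the phase that contains round $t$. Let $\xi_t=1$ if the estimates of that phase are not valid, and $\xi_t=0$ otherwise. Let $Z$ be the number of phases that have $e\le T$ and last through round $e-1$. The next lemma removes the state from the analysis.

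\begin{lemma}\label{lem:master}
Under Assumption~\ref{as:stakes}, for any estimator,
\[ \Reg\le2n+\E\sum_{t>2n}\bigl(2w_t(b_t)+2w_{G,t}+4\xi_t\bigr)+S\E Z, \]
where the last term is zero if $Z\equiv0$.
\end{lemma}

The widths are frozen during a phase, so their sum depends on the length $L_{\max}$ of the longest phase.

\begin{lemma}\label{lem:length}
We have $\E L_{\max}=O(H\ln T)$ and $\sum_{t>2n}(\tau_t-1)^{-1/2}\le L_{\max}/\sqrt n+2\sqrt T$.
\end{lemma}

\begin{theorem}\label{thm:full}
Under Assumption~\ref{as:stakes} and full feedback, Algorithm~\ref{alg} with parameters depending only on $T,H,S$ satisfies
\[ \Reg=O\Bigl(\bigl(\sqrt T+\min\{H^{2/3},S\}\bigr)\ln^{3/2}T\Bigr). \]
\end{theorem}

\subsection{Censored Feedback}\label{sec:cens}

A round with bid $b_t$ shows whether $m_t\le x$ only for $x\ge b_t$. Estimating $F(b)$ from the rounds with $b_t\le b$ alone is wasteful, because a buyer whose bids keep falling has almost no such rounds. She does know most of the distribution above $b$, and the estimator should use this.

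\paragraph{Estimation procedure}
Passing reveals $m_t$. We use $m_1,\dots,m_n$ to divide $\X\setminus\{0\}$ into \emph{cells} $C_1<\dots<C_J$. Each positive sample value is a cell by itself, and each maximal run of the remaining points is a cell. Thus $J\le2n+1$. Let $p_j=\Pr[m\in C_j]$, and write $C_j>x$ for $\min C_j>x$.

A round $t>n$ \emph{sees} $C_j$ if $C_j>b_t$. Such a round reveals whether $m_t\in C_{j'}$ for every $j'\ge j$. At the start of a phase, let $N_j$ be the number of earlier rounds that saw $C_j$. Rounds $n+1,\dots,2n$ see every cell, so $n\le N_1\le\dots\le N_J\le T$. Group the cells into \emph{levels}
\[ \mathcal J_i=\{j:2^in\le N_j<2^{i+1}n\},\qquad i=0,1,\dots \]
Each nonempty level is an interval of cells. Let $n_i$ be the number of rounds that saw its lowest cell. Let $\hat p_i(x)$ be the fraction of these rounds in which $m_t$ fell in a cell $C_j>x$ with $j\in\mathcal J_i$. With sums over nonempty levels, put
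\begin{equation}\label{eq:est}
\hat F(x)=\max\Bigl\{0,\,1-\sum_i\hat p_i(x)\Bigr\},\qquad
w(x)=\min\Bigl\{1,\ 2\sum_i\sqrt{\frac{\iota\,\hat p_i(x)}{n_i}}+\frac{10\iota}n\Bigr\}.
\end{equation}
Then $\hat F$ is a distribution function on $\X$, and $w$ is nonincreasing.

\paragraph{Analysis of regret}
The width is governed by
\[ \Gamma(b)=\sum_{j:\,C_j>b}\frac{p_j}{N_j}, \]
an analogue of Greenwood's variance formula in survival analysis.

\begin{lemma}\label{lem:band}
Let $2\le n<T/2$, and let the bids after round $2n$ be chosen in any non-anticipating way. With probability at least $1-1/(2T)$, at the start of every phase and for every $b\in\X$,
\[ \max_{x\in\X_b}|\hat F(x)-F(x)|\le w(b)\le5\iota\sqrt{\Gamma(b)}+\frac{16\iota}n. \]
\end{lemma}

A bid that has a large variance also sees the cells that cause it. The variances therefore have a small sum, whatever the bids are. Let $\Gamma_t$ be the function $\Gamma$ of the phase that contains round $t$.

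\begin{lemma}\label{lem:potential}
If $n\ge2$, then on every sample path $\sum_{t>2n}\Gamma_t(b_t)\le L_{\max}/n+\ln T$.
\end{lemma}

With phases of length $L$, the regret is now about $n+\sqrt{TL/n}+ST/L+\sqrt T$. The first three terms are the costs of passing, of stale estimates and of cutting plans short. Balancing them gives the main upper bound.

\begin{theorem}\label{thm:cens}
Under Assumption~\ref{as:stakes} and censored feedback, Algorithm~\ref{alg} with the estimator~\eqref{eq:est} and parameters depending only on $T,H,S$ satisfies
\[ \Reg=O\Bigl(\bigl(\sqrt T+\min\{(TH)^{1/3},\,S^{1/4}\sqrt T\}\bigr)\ln^{3/2}T\Bigr). \]
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}

We formalize Example~\ref{ex:intro} for a constant discount factor $\lambda\in[0,1]$. Take positive integers $K,k,L$ and a number $\varepsilon>0$ with
\begin{equation}\label{eq:params}
k\le L\le\frac H4,\qquad2KL\le T,\qquad\varepsilon\le\min\Bigl\{\frac1{8K},\frac k{8L}\Bigr\}.
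\end{equation}

\paragraph{Competing bids}
Let $\eta=1/(64K)$. For $j=1,\dots,K$ put $y_j=(2K-2j+2)\eta$ and $z_j=y_j-\eta$, so that $1/32=y_1>z_1>\dots>y_K>z_K=\eta$. Put $y_0=17/64$, and let $\X$ consist of these prices, $0$ and $1$. For $\sigma\in\{\pm1\}^K$, the distribution $F_\sigma$ has mass $1/2$ at $y_0$, mass $\frac1{4K}-\sigma_j\varepsilon$ at $y_j$, and mass $\frac1{4K}+\sigma_j\varepsilon$ at $z_j$. Hence
\[ F_\sigma(z_j)=f_j+\sigma_j\varepsilon,\qquad f_j=\frac{2K-2j+1}{4K}. \]

\paragraph{Rewards and states}
There are $K$ days, each with $k$ morning rounds followed by $L$ afternoon rounds. The state $A$ counts the wins in the current day's morning and is reset at the start of each day.
\begin{itemize}
\item In the morning, bids are capped at $y_0$, and a win at $b$ yields $\frac12-b$.
\item In the afternoon of day $j$, bids are capped at $z_j$, and a win at $b$ yields $\frac34-\frac A{4k}-b$. In addition, the buyer receives a rebate $\frac{f_jA}{4k}$ in every afternoon round, whether or not she wins.
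\end{itemize}
Any remaining rounds have no reward. Nothing depends on $v_t$, and the description of the problem does not involve $\sigma$. The rebate serves only to make the span small.

\begin{lemma}\label{lem:hard}
For every $\sigma$, this problem satisfies Assumption~\ref{as:stakes} and has span at most $\varepsilon L/4$. Every strategy has $\Reg\ge\varepsilon KL/64$ for some $\sigma$ in each of the following cases:
\begin{enumerate}
\item[(i)] the feedback is censored and $128K^2L\varepsilon^3\le1$;
\item[(ii)] the feedback is full, $K=1$ and $128k\varepsilon^2\le1$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $T\ge2$, constant discount factor $\lambda\in[0,1]$ and $S\ge1$, and for each feedback model, there are a known problem and a finite family of distributions $F$, each satisfying Assumption~\ref{as:stakes} with span at most $S$, such that every strategy has, for some $F$ in the family,
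\[ \Reg\ge\begin{cases}c\bigl(\sqrt T+\min\{(TH)^{1/3},\,S^{1/4}\sqrt T\}\bigr)&\text{under censored feedback},\\[2pt] c\bigl(\sqrt T+\min\{H^{2/3},\,S\}\bigr)&\text{under full feedback}.\end{cases} \]
This holds even if $G$ is known.
\end{theorem}

\subsection{Budget Constraints}\label{sec:budgets}

Call a problem a \emph{campaign} if it has the following form. The actions are passing and bidding some $b$ in a set that may depend on $t$ and $s$. Passing or losing yields reward $0$ and leads to a state that depends only on $t$ and $s$. Winning at $b$ yields a reward $u_t(s,v,b)\le1$ that is nondecreasing and $1$-Lipschitz in $v$, and leads to a state that depends only on $t,s,b$. Finally, \emph{wins never help later}: any sequence of actions, values and competing bids that can follow a win can also follow a loss, with rewards at least as large in every round. Budgets, frequency caps, bid caps and fatigue may be combined freely in a campaign.

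\begin{lemma}\label{lem:campaign}
Every campaign satisfies Assumption~\ref{as:stakes}, for all $F$, $G$ and discount factors.
\end{lemma}

\begin{corollary}\label{cor:examples}
The following bounds hold under censored feedback for all $F$ and $G$.
\begin{enumerate}
\item[(i)] With utility $v-b$, any budget and a discount factor $\lambda<1$, as in \citet{ai}, the regret is $\tilde O(\sqrt T+(T/(1-\lambda))^{1/3})$.
\item[(ii)] With days of at most $H$ rounds, utility $v-b$, and arbitrary known daily budgets and bid caps, the undiscounted regret is $\tilde O(\sqrt T+(TH)^{1/3})$.
\item[(iii)] Let the utility be $\theta v-b$, where $\theta\in[0,1]$ is any known nonincreasing function of the win indicators of the last $W$ rounds. Then the undiscounted regret is $\tilde O(W^{1/4}\sqrt T)$, although there are $2^W$ states.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:plain}
When the span is unrestricted, the rebate can be removed from the censored-feedback lower bound (Appendix~\ref{app:plain}). The rate $\sqrt T+(TH)^{1/3}$ is therefore already tight for campaigns with quasi-linear utility, fatigue and bid caps.
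\end{remark}

For one undiscounted budget over the whole horizon, treating the budget as a state gives only $\tilde O(T^{2/3})$. If the campaign repeats, we can do better by treating the \emph{pacing multiplier} as a state.

\begin{corollary}\label{cor:global}
Let the horizon consist of $T/W$ sessions, each a fresh copy of the same $W$-round campaign. Suppose that total payments may not exceed $\rho T$, where $0<\rho\le1$. Under censored feedback, there is a strategy that always respects this budget and whose expected undiscounted reward is within
\[ O\Bigl(\bigl(\sqrt T+(TW)^{1/3}\bigr)\ln^{3/2}T+\sqrt{WT}/\rho\Bigr) \]
of that of the optimal non-anticipating strategy.
\end{corollary}

The case $W=1$ is the problem of \citet{wang} on an arbitrary finite grid, without their assumption on the value distribution.

\section{Discussion and Conclusion}

We have determined, up to logarithmic factors, the minimax regret of bidding with an arbitrary state. The size of the state plays no role. What matters is how far ahead the buyer must plan and how much her past can cost her. Censoring is essentially free up to horizon $\sqrt T$. With the span unrestricted, it is most costly at $H=T^{3/4}$, where the two rates are $T^{1/2}$ and $T^{7/12}$. These are the exponents of \citet{ai}, but the agreement is a coincidence, since their bounds concern a fixed discount factor.

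Our results are statistical. Algorithm~\ref{alg} solves one dynamic program per phase, and its running time grows with the number of states. The lower bounds are worst-case over problems, and the censored one uses caps that change from day to day. We do not know whether censoring is costly in a campaign without caps, or in one whose days are identical. It is also open to remove the logarithmic factors and to find the rates when the buyer learns only whether she won.

\newpage
\appendix

\section{Omitted Proofs in Section~\ref{sec:full}}

\subsection{Proof of Lemma~\ref{lem:clip}}
Let $x^+$ be the successor of $x$ in $\X$. Summation by parts gives
\[ \E_{m\sim F}\psi(\max\{b,m\})=\psi(b)+\sum_{x\in\X_b,\ x<1}\bigl(\psi(x^+)-\psi(x)\bigr)(1-F(x)). \]
Replacing $F$ by $F'$ therefore changes this expectation by at most $\delta\|\psi\|$. For (i), apply this to the maximizing $\psi$ and use $\psi\le\phi$. For (ii), apply it to the feasible function $\psi=\phi_0-c$. \qed

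\subsection{Proof of Lemma~\ref{lem:master}}
The first $2n$ rounds contribute at most $2n$ by Assumption~\ref{as:stakes}(c). Condition on the history up to the start $\tau$ of a phase. This fixes the estimates, the planned end $e$ and the indicator $\xi$ of invalidity. Distribution functions differ by at most $1$. So, valid or not, the error of $\hat F$ on $\X_b$ is at most $w(b)+\xi$, and the error of $\hat G$ is at most $w_G+\xi$.

\paragraph{The plan is optimistic}
Let $M=\max_sV_e(s)$. Define $c_e=M$ and $c_t=\lambda_tc_{t+1}+2\xi$. We show by backward induction that $\bar V_t\ge V_t-c_t$ at every state. This is clear for $t=e$.

If it holds for $t+1$, then $\mathcal T_t\bar V_{t+1}\ge\mathcal T_tV_{t+1}-\lambda_tc_{t+1}$. Given $s$ and $v$, take the optimal action $a$ from Assumption~\ref{as:stakes}(a). By Lemma~\ref{lem:clip}(ii),
\[ \bar Q_t(s,v,a)\ge U_t(s,v)-\lambda_tc_{t+1}-\xi. \]
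Thus $\max_a\bar Q_t(s,\cdot,a)\ge U_t(s,\cdot)-\lambda_tc_{t+1}-\xi$. Assumption~\ref{as:stakes}(b) and Lemma~\ref{lem:clip}(ii), applied to $\hat G$ and $G$, now give $\bar V_t(s)\ge V_t(s)-c_t$. In particular,
\begin{equation}\label{eq:opt}
V_\tau(s_\tau)\le\bar V_\tau(s_\tau)+\Lambda_{\tau,e}M+2\xi\sum_{t=\tau}^{e-1}\Lambda_{\tau,t}.
\end{equation}

\paragraph{The plan nearly earns its estimate}
Let $\E'$ denote expectation when the plan is followed through round $e-1$ regardless of the coins. Two applications of Lemma~\ref{lem:clip}(i) give
\[ \bar V_t(s_t)\le{\E}'\bigl[r_t+\lambda_t\bar V_{t+1}(s_{t+1})+2w(b_t)+2w_G+2\xi\bigm|s_t\bigr]. \]
Since $\bar V_e=0$, it follows that
\begin{equation}\label{eq:earn}
\bar V_\tau(s_\tau)\le{\E}'\sum_{t=\tau}^{e-1}\Lambda_{\tau,t}\bigl(r_t+2w(b_t)+2w_G+2\xi\bigr).
\end{equation}

\paragraph{Combining the two}
By telescoping,
\[ {\E}'\sum_{t=\tau}^{e-1}\Lambda_{\tau,t}g_t=V_\tau(s_\tau)-{\E}'\sum_{t=\tau}^{e-1}\Lambda_{\tau,t}r_t-\Lambda_{\tau,e}{\E}'V_e(s_e). \]
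The difference $M-V_e(s_e)$ is at most $S$, and it is zero if $e=T+1$. By \eqref{eq:opt} and \eqref{eq:earn},
\[ {\E}'\sum_{t=\tau}^{e-1}\Lambda_{\tau,t}g_t\le{\E}'\sum_{t=\tau}^{e-1}\Lambda_{\tau,t}\bigl(2w(b_t)+2w_G+4\xi\bigr)+S\Lambda_{\tau,e}\mathbf 1_{\{e\le T\}}. \]
For $\tau\le t<e$, round $t$ belongs to the phase with probability $\Lambda_{\tau,t}$. This event depends only on the coins, and on it the actual play agrees with the plan through round $t$. Each weighted sum above is therefore the expected unweighted sum over the actual phase. Also, $\Lambda_{\tau,e}\le\Lambda_{\tau,e-1}$, which is the probability that the phase lasts through round $e-1$. Summing over phases proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:length}}
Let $h=\lceil2H\rceil$. The sequence $(\Lambda_{t,u})_{u\ge t}$ is nonincreasing, and its sum over $u\le T$ is at most $H$. Hence $\Lambda_{t,t+h}\le1/2$ whenever $t+h\le T$, and $\Lambda_{t,t+ih}\le2^{-i}$ whenever $t+ih\le T$. A union bound over starting rounds gives $\Pr[L_{\max}>ih]\le T2^{-i}$. Thus $\E L_{\max}\le h(\log_2T+3)$.

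For $t=2n+i$ we have $\tau_t-1\ge2n+\max\{0,i-L_{\max}\}$. The rounds with $i\le L_{\max}$ contribute at most $L_{\max}/\sqrt n$ to the sum. The others contribute at most $\sum_{j\le T}j^{-1/2}\le2\sqrt T$. \qed

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}
If $2n\ge T$, then $\Reg\le2n$, which suffices for the values of $n$ below. Assume that $2n<T$.

The empirical distribution function of $N$ i.i.d.\ samples has uniform error greater than $\delta$ with probability at most $2e^{-2N\delta^2}$ \citep{massart}. So the empirical estimates of $F$ and $G$ are valid at all times, except with probability $4Te^{-2\iota}\le1/(2T)$. Hence $\E\sum_t4\xi_t\le2$.

If $H^{2/3}\le S$, take $n=\lceil H^{2/3}\rceil$ and $L\equiv T$. Then $Z\equiv0$, and Lemmas~\ref{lem:master} and~\ref{lem:length} give
\[ \Reg\le2n+2+4\sqrt\iota\,\bigl(\E L_{\max}/\sqrt n+2\sqrt T\bigr)=O\bigl(H^{2/3}\ln^{3/2}T+\sqrt{T\ln T}\bigr). \]

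Otherwise take $n=1$ and $L(\tau)=\tau$. Each phase counted by $Z$ doubles $\tau$, so $Z\le\log_2T$. Moreover $t\le2\tau_t-1\le3(\tau_t-1)$, so the widths sum to $O(\sqrt{\iota T})$. Lemma~\ref{lem:master} gives $\Reg=O(S\ln T+\sqrt{T\ln T})$. \qed

\section{Omitted Proofs in Section~\ref{sec:cens}}

\subsection{Proof of Lemma~\ref{lem:band}}

\paragraph{Unsampled cells are light}
Write $m_t=F^{-1}(\omega_t)$ with $\omega_t$ uniform on $(0,1]$. Consider the intervals $((i-1)\iota/n,\,i\iota/n]$ contained in $(0,1]$. There are at most $T$ of them, and each is missed by $\omega_1,\dots,\omega_n$ with probability at most $e^{-\iota}$. The preimage under $F^{-1}$ of a cell of mass greater than $2\iota/n$ contains one of these intervals. Hence, except with probability $Te^{-\iota}$, every cell that is not a sample value has mass at most $2\iota/n$.

\paragraph{Concentration}
Condition on the first $n$ rounds, which fixes the cells, and fix a cell $C_j$. Whether a round sees $C_j$ is decided before its competing bid is drawn. The competing bids of the successive rounds that see $C_j$, extended by fresh samples after round $T$, therefore form an i.i.d.\ sequence with law $F$.

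Fix also an interval of cells, of total mass $p$, and an integer $N\le T$. Let $\hat p$ be the frequency of this interval among the first $N$ terms of the sequence, and put $u=\iota/N$. By Bernstein's inequality, except with probability $2e^{-\iota}$,
\begin{equation}\label{eq:bern}
|\hat p-p|\le\sqrt{2pu}+u.
\end{equation}
Since $J\le T$, there are at most $T^4$ choices of the cell, the interval and $N$. The total failure probability so far is at most $3T^4e^{-\iota}\le1/(2T)$. Assume from now on that no failure occurs. Then \eqref{eq:bern} holds for all these choices at once, including any that depend on the data.

By the inequality of arithmetic and geometric means, \eqref{eq:bern} implies $p\le2\hat p+4u$ and $\hat p\le2p+2u$. Consequently
\begin{equation}\label{eq:emp}
|\hat p-p|\le2\sqrt{\hat pu}+4u,\qquad2\sqrt{\hat pu}\le3\sqrt{pu}+3u.
\end{equation}

\paragraph{The band}
Let $q_i(x)$ be the total mass of the cells $C_j>x$ with $j\in\mathcal J_i$. These cells form an interval, so \eqref{eq:emp} applies to $\hat p_i(x)$ and $q_i(x)$ with $u=\iota/n_i$. The difference $1-F(x)-\sum_iq_i(x)$ is the mass above $x$ in the cell that contains $x$. It is zero if $x=0$ or $x$ is a sample value, and it is at most $2\iota/n$ otherwise. Since $n_i\ge2^in$, we have $\sum_i1/n_i\le2/n$. Therefore
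\[ |\hat F(x)-F(x)|\le2\sum_i\sqrt{\frac{\iota\,\hat p_i(x)}{n_i}}+\frac{8\iota}n+\frac{2\iota}n. \]
The left side is also at most $1$. It is thus at most $w(x)$, and $w(x)\le w(b)$ for $x\ge b$.

For the second inequality, \eqref{eq:emp} gives $w(b)\le3\sum_i\sqrt{\iota q_i(b)/n_i}+16\iota/n$. Every $j\in\mathcal J_i$ has $N_j\le2n_i$, so $\sum_iq_i(b)/n_i\le2\Gamma(b)$. There are at most $\log_2T\le\iota$ levels. By the Cauchy--Schwarz inequality, the first term is at most $3\sqrt2\,\iota\sqrt{\Gamma(b)}\le5\iota\sqrt{\Gamma(b)}$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}
Fix a cell $C_j$, and list the rounds after $2n$ that see it as $t_1<t_2<\cdots$. These are exactly the rounds in which $C_j$ contributes to $\Gamma_t(b_t)$. At most $L_{\max}$ of the rounds $t_1,\dots,t_i$ lie in the phase of $t_i$. The count $N_j$ used in round $t_i$ is therefore at least $n+\max\{0,i-L_{\max}\}$. The total contribution of $C_j$ is at most
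\[ p_j\Bigl(\frac{L_{\max}}n+\sum_{i=1}^T\frac1{n+i}\Bigr)\le p_j\Bigl(\frac{L_{\max}}n+\ln T\Bigr). \]
Sum over $j$ and use $\sum_jp_j\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:cens}}
We will choose an integer $n\ge\sqrt T$, so $n\ge2$. As before we may assume that $2n<T$. With probability at least $1-1/T$, the conclusion of Lemma~\ref{lem:band} holds and all estimates of $G$ are valid (Appendix~\ref{app:full}). The complementary event contributes at most $8$ to the sum in Lemma~\ref{lem:master}. On the good event, Lemmas~\ref{lem:band} and~\ref{lem:potential} and the Cauchy--Schwarz inequality give
\[ \sum_{t>2n}w_t(b_t)\le5\iota\sqrt{T\Bigl(\frac{L_{\max}}n+\ln T\Bigr)}+16\iota\sqrt T. \]
By Lemma~\ref{lem:length} and $L_{\max}\le T$, we have $\sum_tw_{G,t}\le\sqrt\iota\,(\sqrt{TL_{\max}/n}+2\sqrt T)$. Lemma~\ref{lem:master} and Jensen's inequality now yield
\[ \Reg=O\Bigl(n+S\E Z+\ln T\sqrt{T\E L_{\max}/n}+\sqrt T\ln^{3/2}T\Bigr). \]

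If $(TH)^{1/3}\le S^{1/4}\sqrt T$, take $n=\lceil\max\{\sqrt T,(TH)^{1/3}\}\rceil$ and $L\equiv T$. Then $Z\equiv0$ and $\E L_{\max}=O(H\ln T)$. The third term is $O((TH)^{1/3}\ln^{3/2}T)$.

Otherwise take $n=\lceil S^{1/4}\sqrt T\rceil$ and $L\equiv\lceil S^{3/4}\sqrt T\rceil$. Then $Z\le T/L$ and $L_{\max}\le L$. Both $S\E Z$ and $\sqrt{TL/n}$ are $O(S^{1/4}\sqrt T)$. \qed

\section{Omitted Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:hard}}
Write $F=F_\sigma$.

\paragraph{The cost of a low bid}
Each of the prices $\eta,2\eta,\dots,y_1$ has mass at least $1/(8K)$. For $b\le b'\le y_1$ in $\X$ it follows that $b'-b\le\frac18(F(b')-F(b))$. Also $F(b)\le1/2$. Hence, for every $\theta\ge15/32$,
\begin{align}
(\theta-b')F(b')-(\theta-b)F(b)&=(\theta-b')\bigl(F(b')-F(b)\bigr)-(b'-b)F(b)\notag\\
&\ge\tfrac14\bigl(F(b')-F(b)\bigr)\ \ge\ \frac{\#\{j\ge1:b<y_j\le b'\}}{32K}.\label{eq:low}
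\end{align}

\paragraph{The optimal strategy}
In an afternoon round of day $j$ the outcome does not affect the state, and a win is worth $\theta=\frac34-\frac A{4k}\ge\frac12$ before payment. By \eqref{eq:low}, the cap $z_j$ is optimal for every $A$. The resulting expected reward, rebate included, is $-\sigma_j\varepsilon A/(4k)$ plus a term that does not depend on $A$.

For a round $t$ of day $j$, let $d_t=\sum_u\lambda^{u-t}$, where $u\ge t$ ranges over the afternoon rounds of that day. Put $\gamma_t=\varepsilon d_t/(4k)$. Backward induction gives
\[ V_t(A)=V_t(0)-\sigma_j\gamma_tA. \]
Indeed, in a morning round $\gamma_t=\lambda\gamma_{t+1}$, so a win is worth $\theta=\frac12-\sigma_j\gamma_t$ before payment, future included, whatever $A$ is. The span is thus at most $k\max_t\gamma_t\le\varepsilon L/4$.

By \eqref{eq:params} and $H(1-\lambda)\le1$, we have $\lambda^{2L}\ge1-2L(1-\lambda)\ge1/2$. So in the morning
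\[ \frac{\varepsilon L}{8k}\le\gamma_t\le\frac{\varepsilon L}{4k}\le\frac1{32}. \]
By \eqref{eq:low}, the best morning bid other than $y_0$ is $y_1$. The advantage of $y_0$ over $y_1$ is
\[ (\theta-y_0)-\tfrac12(\theta-y_1)=\tfrac12\bigl(\theta-\tfrac12\bigr)=-\sigma_j\gamma_t/2. \]
In every round of every day, winning at a permitted bid $b$ is better than losing by $\theta-b\in[0,3/4]$. Nothing depends on $v$. Assumption~\ref{as:stakes} follows.

\paragraph{Decomposing the regret}
Call a morning bid on day $j$ \emph{wrong} if it equals $y_0$ while $\sigma_j=1$, or differs from $y_0$ while $\sigma_j=-1$. Let $Y_j$ count the wrong bids on day $j$. Let $M_j$ count the rounds before the afternoon of day $j$ in which the bid is below $y_j$.

The gap of a morning bid $b\le y_1$ is the gap of $y_1$ plus the loss of $b$ relative to $y_1$. We bound the latter by \eqref{eq:low} with $b'=y_1$. For the afternoon of day $i$ we use \eqref{eq:low} with $b'=z_i$, noting that $z_i>y_j$ for all $j>i$. This gives
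\[ \Reg\ge\sum_{j=1}^KR_j(\sigma),\qquad R_j(\sigma)=\frac{\varepsilon L}{16k}{\E}_\sigma Y_j+\frac1{32K}{\E}_\sigma M_j. \]

\paragraph{Testing one sign}
We use Assouad's method. Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Let $\mathbb P$ and $\mathbb P'$ be the corresponding laws of the history up to the end of the morning of day $j$.

Suppose that $\mathrm{KL}(\mathbb P\|\mathbb P')\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Each of the $k$ morning bids is wrong under exactly one of $\sigma,\sigma'$. Hence ${\E}_\sigma Y_j+{\E}_{\sigma'}Y_j\ge k/2$, and
\begin{equation}\label{eq:pair}
R_j(\sigma)+R_j(\sigma')\ge\varepsilon L/32.
\end{equation}

The distributions $F_\sigma$ and $F_{\sigma'}$ differ by $2\varepsilon$ at two points, each of mass at least $1/(8K)$. Bounding the KL divergence by the $\chi^2$ divergence gives $\mathrm{KL}(F_\sigma\|F_{\sigma'})\le64K\varepsilon^2$. In case (ii) the history has $k$ rounds, so $\mathrm{KL}(\mathbb P\|\mathbb P')\le64k\varepsilon^2\le1/2$ and \eqref{eq:pair} holds.

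In case (i), the observation after a bid $b\ge y_j$ has the same law under $\sigma$ and $\sigma'$. The chain rule and data processing give $\mathrm{KL}(\mathbb P\|\mathbb P')\le64K\varepsilon^2{\E}_\sigma M_j$. If this bound is at most $1/2$, then \eqref{eq:pair} holds. If not, then
\[ R_j(\sigma)\ge\frac{{\E}_\sigma M_j}{32K}\ge\frac1{4096K^2\varepsilon^2}\ge\frac{\varepsilon L}{32}, \]
and \eqref{eq:pair} holds again.

Averaging over $\sigma$ shows that each $R_j$ has mean at least $\varepsilon L/64$. So some $\sigma$ has $\Reg\ge\varepsilon KL/64$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
It suffices to prove each of the two terms separately.

\paragraph{The term $\sqrt T$}
This is the two-point argument used by \citet{han}. Take one state and the bids $0$ and $1/2$, where a win at $b$ yields $1-b$. Let $m=0$ with probability $\frac12\pm\varepsilon$ and $m=\frac12$ otherwise, where $\varepsilon=1/(8\sqrt T)$. Assumption~\ref{as:stakes} holds and the span is zero. The optimal bid depends on the sign, and the other bid has gap $\varepsilon$. Even with full feedback, the two laws of the history have KL divergence at most $32\varepsilon^2T=1/2$. As above, the two regrets add up to at least $\varepsilon T/2$, so one of them is at least $\sqrt T/32$.

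\paragraph{Censored feedback}
Let $H'=\min\{H,S^{3/4}\sqrt T\}$, so that the second term equals $(TH')^{1/3}$. Put
\[ k=L=\bigl\lfloor\min\{H/4,\,S^{3/4}\sqrt T\}\bigr\rfloor. \]
If $L<\sqrt T$, then $H'\le8\sqrt T$, and the term $\sqrt T$ suffices. Otherwise take
\[ K=\Bigl\lfloor\frac T{2L}\Bigr\rfloor,\qquad\varepsilon=\tfrac18(K^2L)^{-1/3}. \]
Then $T/(4L)\le K\le L$. It follows that \eqref{eq:params} holds and that $128K^2L\varepsilon^3=1/4$. The span is at most
\[ \tfrac1{32}(L/K)^{2/3}\le\tfrac1{32}(4L^2/T)^{2/3}\le S. \]
Lemma~\ref{lem:hard}(i) gives $\Reg\ge(KL^2)^{1/3}/512\ge(TL/4)^{1/3}/512$. Since $L\ge H'/8$, this is the claimed bound.

\paragraph{Full feedback}
If $H<4$, the term $\sqrt T$ suffices. Otherwise take
\[ K=1,\qquad L=\lfloor H/4\rfloor,\qquad k=\bigl\lfloor\min\{L^{2/3},S\}\bigr\rfloor,\qquad\varepsilon=\frac k{12L}. \]
Then \eqref{eq:params} holds, $128k\varepsilon^2\le k^3/L^2\le1$, and the span is at most $k/48\le S$. Lemma~\ref{lem:hard}(ii) gives $\Reg\ge k/768$, which is of order $\min\{H^{2/3},S\}$. \qed

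\section{Omitted Proofs in Section~\ref{sec:budgets}}

\subsection{Proof of Lemma~\ref{lem:campaign}}
Fix $t,s,v$. Let $s^0$ be the state after a loss and $s^b$ the state after a win at $b$. Any strategy from $s^b$ can be imitated from $s^0$ with no smaller rewards, so $V_{t+1}(s^b)\le V_{t+1}(s^0)$. Passing has value $\lambda_tV_{t+1}(s^0)$, and bidding $b$ has value $\lambda_tV_{t+1}(s^0)+F(b)\Delta(b)$, where
\[ \Delta(b)=u_t(s,v,b)+\lambda_t\bigl(V_{t+1}(s^b)-V_{t+1}(s^0)\bigr)\le1. \]
This proves (c). If passing is optimal, then (a) holds with variation zero. Otherwise an optimal bid has $0<\Delta(b)\le1$, and the function in (a) has variation at most $\Delta(b)$. Finally, $U_t(s,\cdot)$ is a maximum of nondecreasing $1$-Lipschitz functions on a subset of $[0,1]$, which gives (b). \qed

\subsection{Proof of Corollary~\ref{cor:examples}}
All three problems are campaigns, so Theorem~\ref{thm:cens} applies. In (i), $H\le1/(1-\lambda)$. Passing can be implemented there by bidding $0$, which leaves the budget unchanged and never yields a negative reward. In (ii), set $\lambda_t=0$ at the end of each day and $\lambda_t=1$ otherwise. The days do not interact, so \eqref{eq:regret} is the undiscounted regret. In (iii), take $\lambda_t\equiv1$. If the same actions are played from two different states, the rewards differ by at most $1$ in each of the first $W$ rounds and agree afterwards. So the span is at most $W$. \qed

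\subsection{Proof of Remark~\ref{rem:plain}}\label{app:plain}
We use reward shaping \citep{ng}. In the problem of Lemma~\ref{lem:hard} with $k=L$, put $\Phi_t(A)=f_jd_tA/(4k)$ on day $j$, and $\Phi_t=0$ after the last day. Add $\lambda\Phi_{t+1}(s_{t+1})-\Phi_t(s_t)$ to the reward of round $t$. This subtracts $\Phi_t(s)$ from $Q_t(s,v,a)$, so it changes no gap. It does not involve $\sigma$, so it reveals no information.

In the afternoon, the added term cancels the rebate. In the morning it is zero after a loss and $f_jd_t/(4k)\le1/8$ after a win. The new problem thus pays only for wins. A morning win is worth a known amount in $[\frac12,\frac58]$ minus the bid, and an afternoon win is worth $\frac34-\frac A{4k}$ minus the bid. This is a campaign, in which bidding $0$ acts as passing. The one-state problem used for the term $\sqrt T$ also becomes a campaign once a passing action is added. That action has gap at least $\varepsilon$ under both signs, so the bound is unaffected. \qed

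\subsection{Proof of Corollary~\ref{cor:global}}
The dual argument is standard \citep{blm}. Let $K=T/W$, and let $R_i$ and $P_i$ be the total reward and payment in session $i$. Define $\mu_1=0$, and let $\mu_{i+1}$ be the projection onto $[0,1/\rho]$ of
\[ \mu_i+\frac{P_i-\rho W}{\rho W\sqrt K}. \]

Consider an auxiliary problem with no global budget. A win at $b$ in session $i$ yields $u_t-\mu_ib$, and $\lambda_t$ is $0$ at the end of a session and $1$ otherwise. Its state includes $\mu_i$ and the payments so far in the session, which take finitely many values. Its horizon is $W$. Its value function depends only on the campaign state and $\mu_i$, and imitation within a session preserves payments. The proof of Lemma~\ref{lem:campaign} therefore applies. By Theorem~\ref{thm:cens}, Algorithm~\ref{alg} has regret $\mathcal R=O((\sqrt T+(TW)^{1/3})\ln^{3/2}T)$ on this problem.

The buyer follows this algorithm in every session that starts with a remaining budget of at least $W$, and passes afterwards. She thus respects the budget. Let $\kappa$ be the number of sessions in which she follows it.

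Let $\OPT\le T$ be the optimal value under the budget. Let $\mathcal V(\mu)$ be the largest expected value of reward minus $\mu$ times payment in one session. By weak duality, $\mathcal V(\mu)+\mu\rho W\ge\OPT/K$ for every $\mu\ge0$. The event $\{\kappa\ge i\}$ is known at the start of session $i$, and gaps are nonnegative. Hence
\[ \E\sum_{i\le\kappa}(R_i-\mu_iP_i)\ge\E\sum_{i\le\kappa}\mathcal V(\mu_i)-\mathcal R, \]
and so
\begin{equation}\label{eq:dual}
\E\sum_{i\le\kappa}R_i\ge\E\Bigl[\frac\kappa K\OPT+\sum_{i\le\kappa}\mu_i(P_i-\rho W)\Bigr]-\mathcal R.
\end{equation}
We have $|P_i-\rho W|\le W$. Expanding $(\mu_{i+1}-\mu)^2$ and summing shows that, on every path and for every $\mu\in[0,1/\rho]$,
\[ \sum_{i\le\kappa}\mu_i(P_i-\rho W)\ge\mu\sum_{i\le\kappa}(P_i-\rho W)-\frac{W\sqrt K}\rho. \]
If $\kappa=K$, take $\mu=0$. Otherwise $\sum_{i\le\kappa}P_i>\rho T-W$, and we take $\mu=1/\rho$. The first term on the right is then at least $(K-\kappa)W-W/\rho\ge(1-\kappa/K)\OPT-W/\rho$. In both cases the bracket in \eqref{eq:dual} is at least $\OPT-2\sqrt{WT}/\rho$. \qed

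\end{document}
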